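# Tight Bounds for Auction Shortest Path Algorithms with Graph Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas, Pallottino and Scutellà showed that their auction algorithm with graph reduction has $O(\min\{m,n\log n\})$ failed extension cycles and runs in $O(n\min\{m,n\log n\})$ time. They asked whether these bounds are tight. We prove that both are, and that the worst-case number of failed cycles on $n$ nodes is $n\log_2 n-O(n)$. We then allow the algorithm a budget of $C$ connection operations, which are the price repairs used in their $O(n^2)$ variants, scheduled in any way. If $C/(n\log n)\to\infty$ and $C/n^2\to0$, the best schedule has $(\frac12+o(1))\,n\log_2(n^2/C)$ failed cycles in the worst case. We also determine the best running time for every budget, number of arcs and range of integer lengths. In particular, a guarantee of $O(n^2)$ time on all graphs requires $\Omega(n^2)$ connection operations. The results concern the forward algorithm with nonnegative lengths and zero initial prices.

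**Keywords:** shortest path, auction, graph reduction, lower bound

## 1. Introduction

This paper determines the worst-case behavior of the auction algorithms with graph reduction of Bertsekas, Pallottino and Scutellà [2]. The underlying method, due to Bertsekas [1], extends and contracts one path under the guidance of node prices, and is pseudopolynomial. Pallottino and Scutellà [8] made it strongly polynomial by deleting arcs. A stronger deletion rule gave the running time $O(n\min\{m,n\log n\})$ of [2], for a graph with $n$ nodes and $m$ arcs.

The dominant term in that bound comes from *failed extension cycles*, in which the path advances toward an arc that has been deleted and must turn back. Their number is bounded in [2] by $O(\min\{m,n\log n\})$, using a lemma of Galil and Naamad [7]. The authors observed far fewer than $n$ such cycles in their experiments, and left open whether the bound can be improved. They also showed that $O(n^2)$ price repairs away from the path, called *connection operations*, remove all failed cycles and give an $O(n^2)$ running time. Later variants change the method itself, by collapsing subpaths [3] or by introducing virtual sources [4]; the latter also runs in $O(n^2)$ time. We know of no earlier example with a superlinear number of failed cycles.

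We answer the question of [2] and determine how much any schedule of connection operations can help. Throughout, lengths are nonnegative, initial prices are zero, and logarithms are to base 2.

(a) Without connection operations, the worst-case number of failed cycles lies between $n\log n-18n$ and $n\log n$. A budget of $o(n\log n)$ operations does not change the leading term.

(b) With a budget $C$ such that $C/(n\log n)\to\infty$ and $C/n^2\to0$, the optimal worst-case number is $(\frac12+o(1))\,n\log(n^2/C)$. A new schedule attains it. Thus slightly more than $n\log n$ repairs remove half of the failed cycles, while $n^{2-\epsilon}$ repairs, for fixed $\epsilon>0$, still leave $\Omega(n\log n)$.

(c) For $m\ge n$, integer lengths in $[0,L]$ with $L\ge1$, and any budget $C$, the optimal worst-case running time is
$$\Theta\left(n^2\min\left\{\frac mn,\ \log(2L),\ \log\Big(2+\frac{n^2}{n+C}\Big)\right\}\right).$$

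The lower bounds hold on explicit acyclic graphs, even with a single destination, and even if the schedule knows the whole graph in advance.

Several of our tools have precedents. Tardos [9] used differences that are powers of two, together with logarithmic weights, to obtain bounds of the form $n\log n+O(n)$ for 0–1 matrices with a forbidden pattern. We adapt both devices. Our first example is built on a binomial tree, as is Fischer's lower bound for path compression [5], and our schedule partitions a tree into small connected pieces in the manner of Frederickson [6]. The additional difficulty here is that the path repairs prices for free whenever it contracts through a node. The examples must hide each obsolete price from the path until it causes a failure. The constant $\frac12$ arises because a node scanned soon after its parent is a poor hiding place, while a node scanned long after its parent can be the end node of few arcs that cause failures.

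Section 2 describes the algorithms. Section 3 gives the two examples, and Section 4 gives the new schedules. Section 5 combines them to prove (a)–(c). The counting arguments for the upper bounds are in the Appendix.

## 2. The Auction Algorithm with Connection Operations

Consider a directed graph without parallel arcs, with lengths $a_{ij}\ge0$ and an origin $s$ from which every node is reachable. Let $d_i$ be the shortest distance from $s$ to $i$.

The algorithm of [2, Section 3] keeps a path $P$ starting at $s$, prices $p_i$, and labels $u_i$. A node is *scanned* when it first becomes the terminal node of $P$. An unscanned node with a finite label is a *border node*. The undeleted arcs that leave scanned nodes form a tree $E$ rooted at $s$, the *extended tree*. The border nodes are leaves of $E$, and $u_j=u_i+a_{ij}$ on every arc of $E$ [2, Prop. 1].

We restate the algorithm in terms of the *keys*
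$$\kappa_i=u_i+p_i.$$
On an arc of $E$, comparing $p_i$ with $a_{ij}+p_j$ is the same as comparing $\kappa_i$ with $\kappa_j$. Let $\mu_i$ be the smallest key of a child of $i$ in $E$, with $\mu_i=\infty$ if there is no child. To *update* $i$ is to set $\kappa_i:=\mu_i$. If the new key is infinite, $i$ is deleted from $E$ and keeps that key.

Initially $P=(s)$, $u_s=\kappa_s=0$, and all other labels are infinite.

*Typical Iteration*

Let $i$ be the last node of $P$.

**Step 1: (Scan)** If $i$ is unscanned, scan it as follows. For every arc $(i,j)$ with $j$ unscanned and $u_i+a_{ij}<u_j$, set $u_j:=\kappa_j:=u_i+a_{ij}$ and make $j$ a child of $i$, detaching it from its former parent. Stop if all nodes are now scanned.

**Step 2: (Move)** If $\mu_i=\kappa_i$, *extend* $P$ by a child of $i$ with that key. Otherwise *contract*: update $i$ and, if $i\ne s$, remove it from $P$.

A *connection operation* is an update of a scanned, undeleted node that is not on $P$. A *schedule* is any rule for inserting connection operations between steps. The empty schedule gives the *basic algorithm*. The multipath restructuring and path scanning algorithms of [2, Section 4] are two other schedules.

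We call $\kappa_s$ the *clock*. The following properties hold under every schedule.

**(P1)** The key of a node is at most the keys of its children, and the keys on $P$ equal the clock. Hence every key is at least the clock.

**(P2)** A scanned node never changes its parent. Its key changes only through its own updates and never decreases. In particular, the clock changes only when $P=(s)$.

**(P3)** Each node $i$ is scanned when the clock equals $d_i$, and then $\kappa_i=u_i=d_i$.

Properties (P1) and (P2) follow by inspecting the operations. A border node has key equal to its label, so by (P1) the node being scanned has the smallest label among the unscanned nodes. The scans are therefore those of Dijkstra's algorithm, which gives (P3).

A *failure at* $i$ occurs when $P$ is extended to an already scanned node $i$ and the next move is a contraction. Each failed extension cycle of [2] ends in exactly one failure, and each failure ends such a cycle. We write $F$ for the number of failures in a run.

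Cut a run at its scans and failures. Each piece consists of contractions followed by extensions, and examines each arc of $E$ a bounded number of times. Scans take $O(m)=O(n^2)$ time in total. As in [2], the running time apart from connection operations is therefore
$$O(n(n+F)). \tag{1}$$
For lower bounds on time we count only price increases, at one unit each.

## 3. Examples with Many Failed Extension Cycles

We first give a condition, stated in terms of distances alone, under which an arc forces either a failure or a number of repairs.

The *offer* of an arc $e=(i,j)$ is $\theta(e)=d_i+a_{ij}$. Call a graph *descending* if:

- all lengths are positive, no arc enters $s$, and all offers are distinct;
- among the arcs entering any one node, the offer decreases as the distance of the start node increases.

Such a graph has distinct distances and a unique shortest path tree $T$. Write $T_v$ for the subtree of $T$ rooted at $v$.

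Let $e=(i,j)$ be an arc outside $T$. Among the start nodes of arcs into $j$, let $k$ be the next one after $i$ in order of distance. Then
$$d_i<d_k<d_j<\theta(e),$$
and $e$ belongs to $E$ from the scan of $i$ until the scan of $k$. Following [2], we call $k$ the *dominating node* of $e$. The *window* of $e$ is the interval
$$W(e)=[d_k,\theta(e)].$$

A node $v$ is a *guard* of $e$ if $i\in T_v$ and $e$ is the only arc that starts in $T_v$ and has its offer in $W(e)$. Let $w(e)$ be the number of guards of $e$. Since $d_j\in W(e)$, the subtree of a guard cannot contain the parent of $j$ in $T$. In particular, $s$ is never a guard.

We say that $e$ is *visited* in a run if, at some moment, the clock equals $\theta(e)$ and $P$ contains a guard of $e$.

PROPOSITION 1. *In a descending graph, let $Q$ be a set of arcs outside $T$ whose offers are smaller than $\max_v d_v$. Consider a run under any schedule, and let $X$ be the set of visited arcs of $Q$. Then $F\ge|X|$, and the run has at least $\sum_{e\in Q\setminus X}w(e)$ connection operations.*

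PROOF. Let $e\in X$. The period in which the clock equals $\theta(e)$ ends before the run does, and it begins and ends with $P=(s)$. It contains no scan, because $\theta(e)$ is not the distance of any node. Since $P$ reaches a guard during this period, some extension in it is followed by a contraction, and this is a failure. Different arcs have different offers, so $F\ge|X|$.

For the second assertion, note that a finite key of a scanned node $v$ is either $d_v$ or the offer of an arc starting in $T_v$. This follows by induction on the updates, since an update copies the key of a child.

Let $v$ be a guard of $e=(i,j)\in Q$, and let $k$ be the dominating node of $e$. We claim that $\kappa_v\le\theta(e)$ from the scan of $v$ until the scan of $k$. While $i$ is unscanned, the first unscanned node on the path of $T$ from $v$ to $i$ is a descendant of $v$ in $E$, with key at most $d_i$. From the scan of $i$ until the scan of $k$, node $j$ is such a descendant, with key $\theta(e)$. The claim follows from (P1).

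At termination the clock exceeds $\theta(e)$, and hence so does $\kappa_v$. Consider the update that first makes $\kappa_v>\theta(e)$. By the claim it follows the scan of $k$, so the old key is at least $d_k$. The old key thus lies in $W(e)$. It is not $d_v$, because $d_v\le d_i<d_k$. Since $v$ is a guard, the old key is exactly $\theta(e)$.

If this update is a contraction, then $e$ is visited. Hence for $e\notin X$ every guard of $e$ undergoes a connection operation with old key $\theta(e)$. These operations are distinct for distinct pairs $(v,e)$. □

### *An Example with $n\log n-O(n)$ Failures*

The nodes are $0,1,\ldots,n-1$, and the origin is $0$. For $j\ge1$, let $b(j)$ be the largest power of two dividing $j$. Put $K=\lfloor\log n\rfloor$ and
$$\sigma_0=0,\qquad \sigma_\ell=2\sigma_{\ell-1}+\ell^2,$$
so that $\sigma_\ell=6\cdot2^\ell-\ell^2-4\ell-6$. The arcs entering a node $j\ge1$ are:

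- the *binomial arc* $(j-b(j),j)$, of length $b(j)n$;
- for each $1\le\ell\le K$ with $b(j)<\sigma_\ell\le j$, the *level $\ell$ arc* $(j-\sigma_\ell,j)$, of length $\sigma_\ell n+\ell$.

PROPOSITION 2. *On this graph, every run with at most $C$ connection operations has at least $n\log n-18n-C$ failures.*

PROOF. Every arc $(i,j)$ has length at least $(j-i)n$, with equality exactly for the binomial arcs. Thus $d_j=jn$, and the binomial arcs form $T$. A level $\ell$ arc into $j$ has offer $jn+\ell$, so the graph is descending. For $i\ge1$ we have $T_i\subseteq\{i,\ldots,i+b(i)-1\}$.

Let $Q$ consist of the pairs $e=(i,j)$ such that, for some $2\le\ell\le K$,
$$j=i+\sigma_\ell,\qquad i\ge1,\qquad j\le n-2,\qquad b(i),\,b(j)\le(\ell-1)^2.$$
Since $b(j)\le\sigma_{\ell-1}<\sigma_\ell$, such a pair is a level $\ell$ arc. Its offer is below $d_{n-1}$. Its dominating node is $j-\sigma_{\ell-1}$, which is joined to $j$ by a level $\ell-1$ arc or by the binomial arc. Therefore
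$$W(e)=\big[(i+\sigma_{\ell-1}+\ell^2)n,\ (i+\sigma_\ell)n+\ell\big].$$

Consider an arc starting in $T_i$. If it is binomial or has level less than $\ell$, its offer is less than $(i+b(i)+\sigma_{\ell-1})n$, and so lies below $W(e)$. If its level is at least $\ell$, its offer is at least $\theta(e)$, with equality only for $e$. Hence $i$ is a guard of $e$, and Prop. 1 gives $F+C\ge|Q|$.

At most $n/q$ integers $x\in[1,n]$ have $b(x)>q$. Consequently
$$|Q|\ge\sum_{\ell=2}^K\left(n-2-\sigma_\ell-\frac{2n}{(\ell-1)^2}\right)\ge(K-1)n-12n-4n\ge n\log n-18n.\qquad\square$$

### *An Example in Which Repairs Are Expensive*

The preceding proof uses one guard per arc. We now give most arcs a long chain of guards. We also add an initial path that makes each failure costly.

Let $H,N,K$ be positive integers with $R:=2^K\le N$, and put $M=K+2$. The graph $G(H,N,K)$ has the nodes
$$z_1,\ldots,z_H,\qquad x_1,\ldots,x_N,\qquad y_1,\ldots,y_N,$$
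with origin $z_1$. Its arcs are listed in Table 1. There are at most $H+(K+2)N$ of them, and their lengths are integers in $[1,(K+2)2^K]$.

*Table 1.* The arcs of $G(H,N,K)$. An arc in the last row is said to have level $\ell$.

| Arc | Range | Length |
|---|---|---|
| $(z_i,z_{i+1})$ | $1\le i<H$ | $1$ |
| $(z_H,x_i)$ | $1\le i\le R$ | $iM$ |
| $(x_i,x_{i+R})$ | $1\le i\le N-R$ | $RM$ |
| $(x_i,y_j)$ | $j=i+2^\ell-1\le N$, $\ 0\le\ell\le K$ | $(2^\ell-1)M+\ell+1$ |

PROPOSITION 3. *On $G(H,N,K)$, every run with at most $C$ connection operations has at least*
$$Z=KN-2R-2\sqrt{KRC}$$
*failures and at least $HZ$ price increases.*

PROOF. Put $D=H-1$. The distance of $x_i$ is $D+iM$. The level $\ell$ arc into $y_j$ has offer $D+jM+\ell+1$, where $0<\ell+1<M$. Hence the graph is descending, and the arcs outside $T$ are those of positive level.

Let $Q$ be the set of arcs $(x_i,y_j)$ of positive level with $j<N$. Their offers are smaller than the distance of $x_N$, and
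$$|Q|=\sum_{\ell=1}^K(N-2^\ell)\ge KN-2R.$$

Let $e=(x_i,y_j)\in Q$ have level $\ell$. Its dominating node is $x_{i+2^{\ell-1}}$, so
$$W(e)=\big[D+(i+2^{\ell-1})M,\ D+(i+2^\ell-1)M+\ell+1\big].$$
The other arcs leaving $x_i$ have offers outside this window. Those of smaller level lie below it, and those of larger level, as well as $(x_i,x_{i+R})$, lie above it.

For any $t$, the offers of the arcs leaving $x_t$ lie in
$$I_t=\big(D+tM,\ D+(t+R)M\big].$$
We have $W(e)\subseteq I_i$, and the intervals $I_t$ with $t\equiv i\pmod R$ are disjoint. It follows that $x_i,x_{i-R},x_{i-2R},\ldots$ are all guards of $e$. No $z_t$ is a guard, since its subtree contains $x_j$. Thus $w(e)=\lceil i/R\rceil$.

Let $q=\lfloor\sqrt{C/(KR)}\rfloor+1$. At most $KR(q-1)\le\sqrt{KRC}$ arcs of $Q$ have fewer than $q$ guards. By Prop. 1, at most $C/q\le\sqrt{KRC}$ of the others are unvisited. At least $Z$ arcs are therefore visited, and $F\ge Z$.

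When $e$ is visited, all of $z_1,\ldots,z_H$ lie on $P$ and have key $\theta(e)$. These values are distinct for different $e$ and exceed the initial keys of the $z_t$. So the price of each $z_t$ increases at least $Z$ times. □

In both examples every arc leads to a node of larger distance. The graphs are therefore acyclic. Adding the reverse of each arc, with the same length, changes no run, so the bounds also hold for undirected graphs. The runs are likewise unchanged if the farthest node is the only destination.

## 4. Schedules with Fewer Failed Extension Cycles

Call a set $S$ of scanned, undeleted nodes outside $P$ *closed* if the parent of each member is in $S$ or on $P$. To *repair* $S$ is to update its members in the reverse of the order in which they were scanned. Children are then updated before their parents, as in the properly ordered connection sequences of [2]. A repair takes $O(n)$ time.

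### *Periodic Restructuring*

Fix an integer $R\ge1$. Immediately after scans number $R,2R,3R,\ldots$, repair the set of all scanned, undeleted nodes outside $P$. This schedule uses at most $n^2/R$ connection operations.

### *Block Restructuring*

We can halve the leading term of the bound for periodic restructuring by adding a small repair after each failure. Fix an integer $1\le h\le n$.

Consider the tree of all nodes scanned so far, including the deleted ones, and write $\pi(j)$ for the parent of $j$ in it. We partition its nodes other than $s$ into *blocks*, so that the tree arcs entering the members of a block form a connected subtree. The root of this subtree is the *anchor* of the block. It is not a member of the block.

A newly scanned node $j$ joins the block of $\pi(j)$. If $\pi(j)=s$, it joins any block anchored at $s$; the first such node creates the first block.

When a block reaches $3h$ members, we split it as follows. In its subtree, take a deepest node having at least $h$ arcs below it. Each branch below that node has at most $h$ arcs. Collect whole branches until they contain at least $h$ arcs, and hence at most $2h-1$. The collected arcs form a connected subtree, and so do the remaining ones. These are the two new blocks, and each has at least $h$ members.

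There are consequently at most $n/h$ blocks. Each split takes $O(h)$ time, so maintaining the blocks takes $O(n)$ time in total.

Block restructuring is periodic restructuring with one further rule:

> Immediately after the contraction that completes a failure at $i$, repair the set of undeleted members of the block of $i$ that are not on $P$.

This set is closed, because the anchor is a proper ancestor of $i$ and so lies on $P$. The rule uses at most $3h$ connection operations per failure.

PROPOSITION 4. *The following bounds hold however ties are broken.*

*(a) The basic algorithm has $F\le\min\{m,n\log n\}$. If the lengths are integers in $[0,L]$, where $L\ge1$, it also has $F\le n\log L+2n$.*

*(b) Periodic restructuring has $F\le n\log R+n$.*

*(c) Block restructuring uses at most $n^2/R+3hF$ connection operations and has*
$$F\le\frac12\Big(1+\frac1h\Big)\,n\log R+\frac{3n}2.$$

*All three algorithms run in $O(n(n+F))$ time.*

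The bounds on $F$ are proved in the Appendix. The time bound follows from Eq. (1), since there are at most $n+F$ repairs.

## 5. Optimal Bounds for a Given Budget

A schedule has *budget* $C$ on a class of problems if it uses at most $C$ connection operations on each of them. Let $\Phi(n,C)$ be the smallest worst-case number of failures among schedules with budget $C$ on the $n$-node problems of Section 2.

PROPOSITION 5.

*(a) For all $n\ge2$ and $C\ge0$,*
$$n\log n-18n-C\le\Phi(n,C)\le n\log n.$$

*(b) If $n\to\infty$, $C/(n\log n)\to\infty$ and $C/n^2\to0$, then*
$$\Phi(n,C)=\Big(\frac12+o(1)\Big)\,n\log\frac{n^2}{C}.$$

PROOF. Part (a) follows from Props. 2 and 4(a).

For part (b), put $\rho=n^2/C$. Then $\rho\to\infty$, and we may assume $16\le\rho\le n$. Apply Prop. 3 with
$$N=\lfloor(n-1)/2\rfloor,\qquad H=n-2N,\qquad K=\lfloor\log(\rho/\log\rho)\rfloor.$$
Here $2^K\le n/4\le N$ and $K2^K\le\rho$, so $\sqrt{K2^KC}\le n$. We obtain
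$$\Phi(n,C)\ge\frac n2(\log\rho-\log\log\rho)-4n.$$

For the upper bound, use block restructuring with
$$R=\lceil2\rho\rceil,\qquad h=\left\lfloor\frac{C}{18\,n\log R}\right\rfloor.$$
Then $h\le n$ and $h\to\infty$. By Prop. 4(c), $F\le3n\log R$. The number of connection operations is therefore at most $n^2/R+9hn\log R\le C$. The same proposition gives $F\le(\frac12+o(1))\,n\log\rho$. □

### *Running Time*

PROPOSITION 6. *Let $m\ge n\ge2$, $L\ge1$ and $C\ge0$, and put*
$$\lambda=\min\left\{\frac mn,\ \log(2L),\ \log\Big(2+\frac{n^2}{n+C}\Big)\right\}.$$
*Consider problems with $n$ nodes, at most $m$ arcs, integer lengths in $[0,L]$, and zero initial prices. Some schedule with budget $C$ solves all of them in $O(n^2\lambda)$ time. On one of them, every schedule with budget $C$ makes $\Omega(n^2\lambda)$ price increases.*

PROOF. Note that $\lambda\ge1$. If $C<n$, or if one of the first two terms attains the minimum, the basic algorithm has $F=O(n\lambda)$ by Prop. 4(a). Otherwise use periodic restructuring with $R=\lceil n^2/C\rceil$. It respects the budget, and $R\le1+2n^2/(n+C)$, so again $F=O(n\lambda)$. This proves the upper bound.

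If $\lambda<16$, take a path with unit lengths. The key of the node at distance $i$ takes each of the values $i,\ldots,n-1$, so there are $\Omega(n^2)$ price increases.

If $\lambda\ge16$, take $G(H,N,K)$ with
$$K=\lfloor\lambda/4\rfloor,\qquad N=\lfloor n/3\rfloor,\qquad H=n-2N.$$
With $R=2^K\ge16$ we have $n^2/(n+C)\ge2^{\lambda-1}\ge R^4/2$. Hence $n\ge R^4/2$ and $C\le2n^2/R^4$, and in particular $R\le N$. The graph has at most $n+KN\le\lambda n\le m$ arcs. Its lengths are at most
$$(K+2)2^K\le4^K\le2^{\lambda-1}\le L.$$
In Prop. 3,
$$Z\ge\frac{Kn}4-\frac{4n}{R^3}-2n\sqrt{\frac{2K}{R^3}}\ge\frac{Kn}5.$$
There are thus at least $HZ\ge Kn^2/15=\Omega(n^2\lambda)$ price increases. □

Taking $C=0$ and $L=n$ shows that the bound $O(n\min\{m,n\log n\})$ of [2] is tight for all $m\ge n$. The bound on failures is tight in the same range. For $\lambda\ge16$ this is the estimate of $Z$ above. For $\lambda<16$ and large $n$ one can use $G(H,N,1)$ with $N=\min\{\lfloor n/3\rfloor,m-n\}$, provided $m\ge(1+\epsilon)n$ for a fixed $\epsilon>0$. Some such proviso is necessary for failures, because by Lemma A.1 below each failure uses a different arc outside the final tree, so that $F\le m-n+1$.

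Taking $m=n^2$ and $L=n$ shows that a schedule which runs in $O(n^2)$ time on all graphs must use $\Omega(n^2)$ connection operations on some graph. The quadratic repair cost of multipath restructuring and of path scanning is therefore unavoidable.

The "second best" and $last(i)$ devices of [2, Section 5] speed up individual moves without changing the prices computed, so the lower bounds apply to them as well. We make no claim about forward/reverse algorithms, or about methods such as [3] and [4] that use other operations. The leading constant of $\Phi(n,C)$ for $C=\Theta(n\log n)$ remains open.

## Appendix

We prove the bounds on $F$ in Prop. 4. Fix a run of one of the three algorithms, and number the nodes $1,\ldots,n$ in the order of scanning. The first lemma adapts Lemmas A.1–A.4 of [2] to runs with repairs.

LEMMA A.1. *Each failure at a node $i$ determines a triple $(i,k,j)$, with $i<k<j$, such that the following events occur in this order:*

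1. *the last update of $i$ before the failure, which sets $\kappa_i=d_i+a_{ij}$;*
2. *the scan of $k$, which detaches $j$ from $i$;*
3. *the scan of $j$;*
4. *the failure, at clock value $d_i+a_{ij}>d_j$.*

*Node $i$ stays outside $P$ from the first event until the extension that begins the failure.*

PROOF. Node $i$ has left $P$ before, so it has been updated. Consider its last update before the failure, and let $j$ be a child whose key it copied. A node leaves $P$ only through an update, so $i$ stays outside $P$ until the extension that begins the failure. None of the three algorithms makes a repair between this extension and the following contraction.

Suppose $j$ was already scanned at the time of the update. It cannot be contracted while $i$ is outside $P$. A repair that updated $j$ would afterwards update $i$, by closedness, contrary to the choice of the update. So $j$ is still a child of $i$ with key $\kappa_i$ when $P$ returns, and no failure occurs.

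Hence $j$ was a border node, with key $d_i+a_{ij}$. It cannot be scanned as a child of $i$ while $i$ is outside $P$. For the failure to occur, it must therefore have been detached by the scan of some node $k$. This gives $i<k<j$ and $d_j<d_i+a_{ij}$. The clock equals $d_i+a_{ij}$ at the failure, so by (P3) node $j$ has been scanned by then. □

LEMMA A.2.

*(a) If a failure with triple $(i,k,j)$ precedes one with triple $(i',k',j')$, and $i'=i$, then $k'$ is scanned after the first failure. In particular, $j<k'$. Under block restructuring the same holds whenever $i$ and $i'$ belong to the same block at termination.*

*(b) The triples with a given last node $j$ can be ordered so that*
$$i_1<k_1\le i_2<k_2\le\cdots\le i_r<k_r\le\pi(j).$$

PROOF. (a) By Lemma A.1, it suffices to show that the last update of $i'$ before its failure is no earlier than the first failure. If $i'=i$, the first failure itself updates $i'$.

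Otherwise consider $i'$ just after the first failure. If it is unscanned or on $P$, it must be contracted later, before it can fail. If it is scanned and outside $P$, it is in the current block of $i$, because blocks never merge. It is then updated by the repair of that block.

(b) By part (a), these triples have different first nodes. Node $i_q$ is the parent of $j$ exactly from scan $i_q$ to scan $k_q$. Since $j$ has one parent at a time, and its last parent is $\pi(j)$, the assertion follows. □

Distinct failures thus have distinct arcs $(i,j)$, none of which is in the final tree. In particular, $F\le m-n+1$. The next lemma uses logarithmic weights in the manner of [9].

LEMMA A.3. *Let $\xi_1\le\cdots\le\xi_n$ and $U\ge1$. At most $n\log U$ triples satisfy*
$$\xi_k-\xi_i\ge1,\qquad \xi_j-\xi_k\ge1,\qquad \xi_j-\xi_i\le U.$$

PROOF. Give each such triple the weights
$$\alpha=\log\frac{\xi_j-\xi_i}{\xi_k-\xi_i},\qquad \beta=\log\frac{\xi_j-\xi_i}{\xi_j-\xi_k}.$$
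The inequality $(x+y)^2\ge4xy$ gives
$$\alpha+\beta\ge2. \tag{A.1}$$
For fixed $i$, list the triples in order of time. By Lemma A.2(a), the numerator in each $\alpha$ is at most the denominator in the next. The weights $\alpha$ therefore sum to at most $\log U$.

For fixed $j$, use the order of Lemma A.2(b). The denominator in each $\beta$ is at least the numerator in the next, so
$$\sum\beta\le\log\frac{\xi_j-\xi_{i_1}}{\xi_j-\xi_{k_r}}\le\log U. \tag{A.2}$$
The total weight is at most $2n\log U$, and Eq. (A.1) completes the proof. □

PROOF OF PROPOSITION 4(a). Lemma A.3 with $\xi_v=v$ and $U=n$ gives $F\le n\log n$.

For integer lengths take $\xi_v=d_v$. Every triple has $d_j-d_i<a_{ij}\le L$. A triple with $d_k=d_i$ must belong to the first failure at $i$, by Lemma A.2(a), since the clock exceeds $d_i$ from that failure on. By Lemma A.2(b), each $j$ has at most one triple with $d_i<d_k=d_j$. After these at most $2n$ triples are discarded, Lemma A.3 applies to the rest with $U=L$. □

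PROOF OF PROPOSITION 4(b). For a triple $(i,k,j)$, none of $k,k+1,\ldots,j$ is a multiple of $R$. Otherwise a periodic repair would update $i$ between the first and last events of Lemma A.1. Hence $j-k<R$.

For each $j$, discard the first triple in the order of Lemma A.2(b). The remaining triples have $i\ge k_1>j-R$, that is,
$$j-i<R. \tag{A.3}$$
Lemma A.3 with $\xi_v=v$ and $U=R$ now gives $F\le n\log R+n$. □

PROOF OF PROPOSITION 4(c). Discard at most $n$ triples as in part (b). Let $F'$ be the number that remain; all of them satisfy Eq. (A.3). Use the weights $\alpha$ and $\beta$ with $\xi_v=v$, and put
$$g_j=\min\{j-\pi(j),R\},\qquad j=2,\ldots,n.$$
For fixed $j$, Eq. (A.2) and $k_r\le\pi(j)$ bound the sum of the weights $\beta$ by $\log(R/g_j)$. Therefore
$$\sum\beta\le\sum_{j=2}^n\log\frac R{g_j}. \tag{A.4}$$

To bound the weights $\alpha$, fix a block at termination, with members $v_1<\cdots<v_r$. For an integer $t>v_1$, let $v(t)$ be the largest member smaller than $t$. If a triple has its first node $i$ in the block, then
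$$\alpha=\sum_{t=k}^{j-1}\log\Big(1+\frac1{t-i}\Big)\le\sum_{t=k}^{j-1}\log\Big(1+\frac1{t-v(t)}\Big),$$
and $1\le t-v(t)<R$ in each term. By Lemma A.2(a), no value of $t$ occurs for two triples of the block.

Group the terms by the value of $v(t)$. Those with $v(t)=v_r$ sum to at most $\log R$. For $q<r$, those with $v(t)=v_q$ sum to at most
$$\log\big(1+\min\{v_{q+1}-v_q,\ R-1\}\big).$$
The parent of $v_{q+1}$ is an earlier member of the block or its anchor, so $\pi(v_{q+1})\le v_q$. The last expression is thus at most $\log(2g_{v_{q+1}})$. Summing over the at most $n/h$ blocks gives
$$\sum\alpha\le\frac nh\log R+\sum_{j=2}^n\log(2g_j). \tag{A.5}$$

When Eqs. (A.4) and (A.5) are added, the quantities $g_j$ cancel. By Eq. (A.1),
$$2F'\le n\log(2R)+\frac nh\log R.$$
Since $F\le F'+n$, the stated bound follows. □
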